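\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Ldim}{\mathsf{Ldim}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\soa}{\mathsf{soa}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\title{On the Computability of Private PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary hypothesis class is PAC learnable under approximate differential privacy exactly when it is online learnable. We determine what remains of this equivalence when learners and their predictors have to be computable. If learners need only halt on realizable data, it fails: we construct a class that has a computable online learner making at most two mistakes, and is computably PAC learnable, but has no computable private learner. The separation is unconditional, and two is the smallest possible mistake bound.

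We then show that the only obstacle is the requirement that the released predictor halt everywhere. Every computable online learner can be converted into a computable private learner, with sample size polynomial in the mistake bound, whose predictor halts and is correct on all but a small fraction of the distribution. For learners that halt on all inputs, this restores the equivalence. It also shows that a recursively enumerable class has a computable private learner exactly when its Littlestone dimension is finite. For general classes, finite effective Littlestone dimension is not sufficient.
\end{abstract}

\section{Introduction}

Private learning and online learning impose very different demands. The first limits how much a predictor may reveal about any one training example, and the second limits the number of mistakes on an adversarial sequence. Nevertheless, the same binary classes are learnable in both models, namely those of finite Littlestone dimension \citep{almm19,blm20,ablmm22}. This theorem treats learners as arbitrary functions, and it has long been asked whether an \emph{algorithm} for one task yields an algorithm for the other \citep{nrw19,ghm19}. For polynomial time, both directions fail under cryptographic assumptions \citep{bun20,bcd24}. Those counterexamples are finite at each input length, so they disappear when the time limit is lifted. To our knowledge it has remained open whether the equivalence holds for algorithms with no time limit, that is, in the framework of computable PAC (CPAC) learning \citep{aablu20} and computable online learning \citep{hb23}.

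We settle this question. The answer depends on what is asked of a learner when its data are inconsistent with the class. In the online model of \citet{hb23}, it may then run forever. We call a learner \emph{total} if it must still produce a predictor that is defined everywhere.

Our first main result is that computable online learnability does not imply private CPAC learnability (Theorem~\ref{thm:sep}). The separating class has a computable online learner with mistake bound two. It is also CPAC learnable, and it is privately PAC learnable. Yet no learner for it is both computable and private, even if halting and privacy are required on realizable samples only. No such class exists with mistake bound one (Proposition~\ref{prop:one}).

Our second main result locates the obstacle. We convert any computable online learner with mistake bound $d$ into a computable private learner that uses $\mathrm{poly}(d)$ examples, but whose predictor may run forever on a small fraction of the distribution (Theorem~\ref{thm:conv}). Without privacy this defect would be harmless, since a time-out could be read off the sample and written into the predictor. By the separation, it cannot in general be repaired privately. The defect does not arise if the online learner is total, or if the class is recursively enumerably representable (RER).

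Finally, we derive characterizations. Together with a converse (Proposition~\ref{prop:converse}), our results give the following picture for computable learners, in which both one-way implications are strict:
\[
\text{total online}\iff\text{total private}\ \Longrightarrow\ \text{private}\ \Longrightarrow\ \text{online}.
\]
For RER classes, the last two notions both coincide with finite Littlestone dimension. Finite effective Littlestone dimension is necessary for total private learning, but it is not sufficient for either form of private learning.

\subsection{Related Work}

\paragraph{Computable Learning.}
CPAC learning was introduced by \citet{aablu20} and characterized by an effective VC dimension \citep{ste22,dkrs23}. \citet{hb23} introduced computable online learning. The oracle algorithms of \citet{aaddf23} and \citet{ks24} show that it is possible for all RER classes of finite Littlestone dimension. The work closest to ours is that of \citet{dks24}, who defined the effective Littlestone dimension and proved that its finiteness does not guarantee a computable online learner. From their construction we borrow the devices of giving each candidate learner its own block of the domain and of leaving only one label undecided at a time. Their class is designed to defeat all computable online learners, whereas ours has to admit one. None of these papers treats privacy.

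\paragraph{Private Learning.}
\citet{bnsv15} proved that an interior point of a sample from an infinite ordered domain cannot be released privately. \citet{almm19} extended this to improper learning of thresholds by passing to a set on which the learner is homogeneous in the sense of Ramsey theory. Our Lemma~\ref{lem:flat} uses their method.

In the other direction, the learner of \citet{blm20} was improved to polynomial sample size by \citet{ggkm21} and \citet{lyu25}, and to nearly linear size by \citet{my26}. These are information-theoretic results. Operations such as testing two predictors for equality, or finding the Littlestone dimension of a subclass, need not be computable on an infinite domain. Our conversion uses the irreducible classes of \citet{ggkm21}, in a form close to the tree decompositions of \citet{lyu25}. The additional difficulty is that an algorithm sees only a finite, data-dependent part of the domain and of the class, and must release a program that does not reveal which part it saw.

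For partial concept classes, private learnability still implies online learnability \citep{fhmst24}, while the converse fails even without computability requirements \citep{rg26}. All classes in this paper consist of total binary functions.

\section{Problem Set-up}

\paragraph{Notation.}
We write $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. An \emph{example} is a pair in $\N\times\{0,1\}$, and a \emph{class} is a nonempty set $\cH\subseteq\{0,1\}^{\N}$. A finite sequence of examples, or a distribution over examples, is \emph{realizable} if it is labelled by some $h\in\cH$. A binary string $\sigma$ of length $|\sigma|=N$ is viewed as a labelling of $[N]$.

\paragraph{Computability.}
Let $(\varphi_u)_{u\in\N}$ be a standard enumeration of the partial computable functions from $\N$ to $\{0,1\}$. We call the program $u$ a \emph{predictor}, and say that it is \emph{total} if $\varphi_u$ is. Its \emph{risk} $\R(u;D)$ is the probability, over $(x,y)\sim D$, that $\varphi_u(x)$ is undefined or differs from $y$. We use the same notation for the risk of a function. A class is \emph{RER} if it equals $\{\varphi_u:u\in U\}$ for a recursively enumerable set $U$. A randomized algorithm is a Turing machine with access to fair coins.

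\paragraph{Online learnability.}
The Littlestone dimension $\Ldim(\cH)$ is the largest depth of a complete binary tree, with points at its inner nodes and labels $0,1$ on their outgoing edges, all of whose root-to-leaf paths are realizable. The empty set has dimension $-1$. The \emph{effective Littlestone dimension} is the least $d$ for which an algorithm finds a non-realizable path in every such tree of depth $d+1$.

\begin{definition}[Computable online learner, \citealp{hb23,dks24}]
A \emph{computable online learner} for $\cH$ with mistake bound $d\in\N$ is a partial computable function $L$ such that $L(T,x)\in\{0,1\}$ is defined for every realizable sequence $T$ and every $x\in\N$, and such that every realizable sequence $((x_i,y_i))_i$ has at most $d$ indices $i$ with $L(((x_j,y_j))_{j<i},x_i)\ne y_i$. The learner is \emph{total} if $L$ is defined on all inputs.
\end{definition}

\paragraph{Private learnability.}
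A randomized algorithm $\A$ is \emph{$(\epsilon,\delta)$-private} on a set of samples of size $m$ if it halts with probability one on each of them and
\[
\Pr[\A(S)\in E]\le e^{\epsilon}\Pr[\A(S')\in E]+\delta
\]
for every set $E$ of outputs and any two samples $S,S'$ in the set that differ in one entry. An algorithm releases a program, so privacy refers to that program.

\begin{definition}[Private CPAC learnability]\label{def:priv}
A class $\cH$ is \emph{privately CPAC learnable} if there are a function $m(\alpha,\beta,\epsilon,\delta)$, which is $o(1/\delta)$ as $\delta\to0$ with the other arguments fixed, and a randomized algorithm $\A$ with the following properties. Given rational $\alpha,\beta,\epsilon,\delta\in(0,1)$ and a sample of size $m=m(\alpha,\beta,\epsilon,\delta)$, it outputs a predictor, and
\begin{enumerate}
\item[(a)] $\A$ is $(\epsilon,\delta)$-private on realizable samples;
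\item[(b)] on realizable samples, its output is a total predictor;
\item[(c)] for every realizable $D$, we have $\R(\A(S);D)\le\alpha$ with probability at least $1-\beta$ over $S\sim D^m$ and the coins of $\A$.
\end{enumerate}
The learner is \emph{total} if (a) and (b) hold on all samples. A total learner is \emph{agnostic} if (c) holds for every $D$ with $\alpha+\inf_{h\in\cH}\R(h;D)$ in place of $\alpha$. If (b) is dropped, we speak of learning \emph{with partial predictors}.
\end{definition}

Condition (b) is part of the definition of CPAC learning \citep{aablu20}. The bound on $m$ excludes the degenerate regime in which a learner may simply publish a random $\delta$-fraction of its sample. All learners that we construct have sample size polylogarithmic in $1/\delta$.

\paragraph{Useful facts.}
We rely on the following known results.

\begin{fact}[\citealp{lit88}]\label{fact:lit}
The VC dimension of a class is at most its Littlestone dimension, which is at most the mistake bound of any online learner for it. If a class has finite Littlestone dimension $r\ge0$, then for each $x$ at most one of the two subclasses obtained by fixing the label of $x$ has dimension $r$.
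\end{fact}

\begin{fact}[\citealp{dkrs23}]\label{fact:evc}
Suppose that, for some $k$, an algorithm maps any $k$ distinct points to a labelling of them that is not realizable by $\cH$. Then $\cH$ is agnostically CPAC learnable, by an algorithm that halts on all samples and outputs total predictors.
\end{fact}

\begin{fact}[\citealp{aaddf23,ks24}]\label{fact:rer}
Every RER class of finite Littlestone dimension has a computable online learner.
\end{fact}

\begin{fact}[\citealp{dks24}]\label{fact:eldim}
A class with a total computable online learner has finite effective Littlestone dimension. There is a class of effective Littlestone dimension $2$ that has no computable online learner.
\end{fact}

\section{Warm-up: Online Learners with One Mistake}

Our private learners split the sample into chunks, compute a list of candidates from each chunk, and select a candidate privately. The selection step is a variant of the choosing mechanism of \citet{bns13} and of the sparse selection of \citet{gkm20}. It is proved in Appendix~\ref{app:select}.

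\begin{lemma}\label{lem:select}
Let $\beta,\epsilon,\delta\in(0,1)$ be rational, let $K\in\N$, and let $t\ge\frac6\epsilon\ln\frac{12K}{\beta\epsilon\delta}$. There is a randomized algorithm that, given $t$ lists of at most $K$ items each, outputs a listed item or the symbol $\bot$. It is $(\epsilon,\delta)$-private with respect to replacing one list. If some item is on all the lists, it outputs $\bot$ with probability at most $\beta/2$.
\end{lemma}

On $\bot$, our learners output a fixed program for the zero function. The candidates are described by the mistakes of an online learner $L$, as in the compression scheme of \citet{fw95}. For a sequence $T$ of examples with increasing points, let $T_{<x}$ be the part with points below $x$, and define
\[
g_T(x)=\begin{cases}y&\text{if $(x,y)$ occurs in $T$,}\\ L(T_{<x},x)&\text{otherwise.}\end{cases}
\]
A program for $g_T$ can be computed from $T$. It is total whenever $T$ is realizable or $L$ is total.

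\begin{proposition}\label{prop:one}
If $\cH$ has a computable online learner with mistake bound $1$, then $\cH$ is privately CPAC learnable.
\end{proposition}

\begin{proof}
Suppose that the sample is labelled by $h\in\cH$. If a chunk contains an example $(x,y)$ on which $g_\emptyset$ errs, then $L(((x,y)),\cdot)=h$, because $L$ makes no further mistake. We can then compute the least $z$ with $h(z)\ne g_\emptyset(z)$, and the chunk lists $T=((z,h(z)))$. This sequence depends only on $h$, and $g_T=h$. In addition, a chunk lists the empty sequence if the empirical risk of $g_\emptyset$ on it is at most $\alpha/2$. We apply Lemma~\ref{lem:select} with $K=2$ and output the corresponding predictor, which is total.

Take chunks of size $O(\alpha^{-2}\log(t/\beta))$, so that with probability at least $1-\beta/2$ all $t$ empirical risks are within $\alpha/5$ of $\R(g_\emptyset;D)$. Then every listed candidate has risk at most $\alpha$. If $\R(g_\emptyset;D)\le\alpha/4$, all chunks list the empty sequence, and otherwise they all list $T$.
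\end{proof}

\section{Separating Computable Online and Private Learning}

In this section we show that Proposition~\ref{prop:one} fails for two mistakes. Section~\ref{sec:reuse} shows that a private learner keeps returning the same finitely many programs along an infinite family of distributions. Section~\ref{sec:sep} builds a class on which these programs are forced to be total, and then chooses later labels so that they err.

\subsection{Private learners must reuse their programs}\label{sec:reuse}

Let $c:\N\to\{0,1\}$, and let $\A$ be $(\epsilon,\delta)$-private on the samples of size $m$ labelled by $c$. Let $(P_j)_{j\in J}$, with $J\subseteq\N$, be distributions labelled by $c$. For an $m$-element set $I\subseteq J$, draw one example from each $P_i$ with $i\in I$, order these examples uniformly at random, and let $Q_I$ be the resulting distribution of the output of $\A$. Coupling the draws gives
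\begin{equation}\label{eq:dp}
Q_I(E)\le e^\epsilon Q_{I'}(E)+\delta\qquad\text{whenever }|I\setminus I'|=1.
\end{equation}
We write $Q_I(f)$ for the expectation of $f$ under $Q_I$.

For a finite nonempty $B\subseteq J$, let $D_B$ be the uniform mixture of the $P_j$ with $j\in B$. Call $B$ \emph{large} if $|B|\ge100(m+1)^2$. In that case, $m+1$ independent draws from $D_B$ come from distinct components with probability at least $0.99$. Given this event, the set $I$ of components of the first $m$ draws, and the component $j$ of the last draw, the output of $\A$ on the first $m$ draws has law $Q_I$, and the last draw independently has law $P_j$.

The first lemma says that, on a suitable subset of $J$, the output carries almost no information about where $I$ lies relative to another index. Its proof is in Appendix~\ref{app:flat}.

\begin{lemma}\label{lem:flat}
For all $m,k\in\N$ and $\epsilon,\eta>0$ there is a number $R$ with the following property. Suppose that $|J|\ge R$, that the distributions $Q_I$ satisfy \eqref{eq:dp}, and that $f_j:\N\to[0,1]$ for $j\in J$. Then there is a set $X\subseteq J$ with $|X|\ge k$, infinite if $J$ is, such that the numbers $Q_I(f_j)$ with $I\subseteq X$ and $j\in X\setminus I$ differ from one another by at most $m\delta+\eta$.
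\end{lemma}

A \emph{profile} is a finitely supported measure $\nu$ on predictors, with rational values and total mass in $[0.9,1]$.

\begin{lemma}\label{lem:reuse}
If $J$ is infinite and $\delta\le1/(100m)$, then there are an infinite set $X\subseteq J$ and a profile $\nu$ such that, for every large $B\subseteq X$ and every $u$ in the support of $\nu$,
\[
\Pr_{S\sim D_B^m}[\A(S)=u]>\nu(u).
\]
\end{lemma}

\begin{proof}
For each $j\in J$, only finitely many sets $I$ satisfy $\max I<j$. Choose $b_j\in\N$ such that $Q_I([b_j])\ge0.99$ for all of them. Apply Lemma~\ref{lem:flat} with $\eta=0.01$ and with $f_j$ the indicator of $[b_j]$. We obtain an infinite set $X_0$ with $Q_I([b_j])\ge0.97$ for all $I\subseteq X_0$ and $j\in X_0\setminus I$.

Fix $j=\min X_0$. Colour each $m$-element set $I\subseteq X_0\setminus\{j\}$ by the vector $(Q_I(\{u\}))_{u\in[b_j]}$, with entries rounded down to multiples of $1/(100b_j)$. By Ramsey's theorem, the colour is a constant $\nu_0$ on the $m$-element subsets of some infinite set $X$. The mass of $\nu_0$ is at least $0.96$, and for large $B\subseteq X$ we have $\Pr_{S\sim D_B^m}[\A(S)=u]\ge0.99\,\nu_0(u)$. Take $\nu=0.95\,\nu_0$.
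\end{proof}

\subsection{Two mistakes do not suffice for private CPAC learnability}\label{sec:sep}

\begin{theorem}\label{thm:sep}
There is a class $\cH$ of total computable functions such that
\begin{enumerate}
\item[(i)] $\cH$ has a computable online learner with mistake bound $2$;
\item[(ii)] $\cH$ is privately PAC learnable if computability is not required;
\item[(iii)] $\cH$ is agnostically CPAC learnable if privacy is not required;
\item[(iv)] $\cH$ is not privately CPAC learnable.
\end{enumerate}
More precisely, let $m\in\N$, $\epsilon>0$ and $\delta\le1/(100m)$. No algorithm that is $(\epsilon,\delta)$-private on realizable samples of size $m$ outputs, for every realizable distribution, a total predictor of risk at most $1/20$ with probability at least $19/20$.
\end{theorem}

To choose a label on which a predictor errs, we have to wait for its answer. If the answer never comes, the predictor must have been produced from realizable data, since otherwise the learner has done nothing wrong. Making every initial part of the construction realizable would embed thresholds in the class. We therefore add only hypotheses with pairwise disjoint supports, and we choose them after seeing the learner's outputs.

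\begin{proof}
\emph{The construction.}
Identify $\N$ with $\N\times\N$ by a computable bijection, and call $\{e\}\times\N$ the $e$-th \emph{block}. Assign the blocks computably to the pairs $(\A,m)$ consisting of a randomized algorithm and a sample size. Let $\nu_1,\nu_2,\dots$ be a computable list of all profiles.

In the block $e$ of $(\A,m)$ we run a procedure that marks points and gives them labels $c(x)$. It is divided into \emph{ticks}, each of which is a terminating computation. The point $(e,p)$ can be marked only during tick $p$, so the set of marked points is decidable. We put $c(x)=0$ at all other points, inside or outside the block. The procedure maintains a stack of stage numbers and a set of \emph{active} profile indices, both initially empty. Stage $j=1,2,\dots$ consists of three steps.
\begin{enumerate}
\item Push $j$ onto the stack.
\item Repeat the following $100j$ times. Begin a new tick and mark its point $x$. Run the predictors in the supports of the active profiles on $x$, one step per tick, until for every active $q$ those that have halted have $\nu_q$-mass at least $0.8$. Let $w_q(x,y)$ be the $\nu_q$-mass of those that have halted with an answer other than $y$, and let
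\[
a(x)=\big(w_q(x,1)-w_q(x,0)\big)_{q\text{ active}}.
\]
Choose $c(x)$ so that $(2c(x)-1)a(x)$ has nonpositive inner product with the sum of the corresponding vectors for the earlier points of this stage, preferring $0$ if both labels qualify.

Let $P_j$ be the uniform distribution on the $100j$ labelled points of the stage.
\item Call an inactive index $q\le j$ \emph{ready} if there is a nonempty set $B$ of stack entries, none of them among the lowest $q$, such that
\[
\Pr_{S\sim D_B^m}[\A(S)\text{ outputs $u$ within $j$ steps}]\ge\nu_q(u)\qquad\text{for all }u.
\]
This is decidable. If some index is ready, make the least ready index $q$ active and pop all but the lowest $q$ entries. We say that the popped entries are \emph{released}, and call the set of them a \emph{group}.
\end{enumerate}
The procedure may wait forever in Step~2, in which case we say that it \emph{stalls}. For a group $G$, let $c_G$ agree with $c$ on the points of the stages in $G$ and be $0$ elsewhere. Distinct groups are disjoint. The class $\cH$ consists of the functions $c_G$, for all blocks and all groups, and of the functions $c$ of the blocks that never stall. All of these are total computable functions.

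\medskip\noindent
\emph{Proof of (i) and (ii).}
The online learner predicts $0$ until its first mistake, which occurs at a point $x$ of some stage $j$ in some block. The target is then either the function $c$ of this block, which in that case never stalls, or $c_G$ for the unique group $G$ containing $j$.

The learner continues to predict $0$ outside the marked points of this block. On a marked point $x'$, it runs the procedure from the start until $c(x')$ is assigned or $j$ is released. It predicts $c(x')$ if the former happens first, and $0$ otherwise. For either possible target, one of the two events occurs.

Suppose that the learner makes a second mistake, at $x'$. If it predicted $1$, then $c(x')=1$, so the target is $c_G$. The learner waits for $G$ to be released and follows $c_G$ from then on. If it predicted $0$, then the true label is $1$, and so $c(x')=1$. Thus $j$ was released before $c(x')$ was assigned, which gives $c_G(x')=0$. The target is therefore $c$, the block never stalls, and the learner follows $c$ from then on.

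This proves (i). By Fact~\ref{fact:lit} we have $\Ldim(\cH)\le2$, and (ii) holds because every class of finite Littlestone dimension is privately PAC learnable \citep{blm20}.

\medskip\noindent
\emph{Proof of (iii).}
We apply Fact~\ref{fact:evc} with $k=4$; labels that we do not specify are set to $0$. If two of the four points lie in different blocks, label both $1$. Otherwise run the procedure of their block through the ticks of all four points. At most one of them is then marked but not yet labelled. Choose three other points $x_1,x_2,x_3$, in the order of their ticks. If one of these is unmarked or has $c$-label $0$, label it $1$. Otherwise, two cases remain.
\begin{itemize}
\item Some $x_i$ lies in a stage of an already released group $G$. Only $c$ and $c_G$ can take the value $1$ at $x_i$, and we know both on all three points. Of the four patterns with a $1$ at $x_i$, choose one that matches neither.
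\item The stages of all three points are on the stack. Choose the pattern $(1,0,1)$. It is not realized by $c$ or by an earlier group. A later group that contains the stages of $x_1$ and $x_3$ also contains that of $x_2$, because entries leave the stack from the top.
\end{itemize}

\medskip\noindent
\emph{Proof of (iv).}
Suppose that $\A$ has the properties excluded in the last sentence of the theorem, and consider the block of $(\A,m)$.

First, this block never stalls. Let $q$ become active by means of a set $B$. Then $B$ is contained in the group $G$ released at that time, so $D_B$ is labelled by $c_G\in\cH$. On $D_B$, the probability that $\A$ outputs a non-total predictor is at most $1/20$. Hence the non-total predictors have $\nu_q$-mass at most $1/20$, and the total ones have mass at least $0.85$. Every wait in Step~2 therefore ends. In particular $c\in\cH$, and $\A$ is private on samples labelled by $c$.

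Second, if $q$ is active at the start of stage $j$, then
\begin{equation}\label{eq:diag}
\sum_u\nu_q(u)\,\R(u;P_j)\ge0.35.
\end{equation}
Indeed, fewer than $j$ indices are active, so $\|a(x)\|_2^2\le j$. By the choice of labels, the sum of the $100j$ vectors $(2c(x)-1)a(x)$ has squared norm at most $100j^2$. Each of its coordinates thus has absolute value at most $10j$. Since
\[
w_q(x,c(x))=\tfrac12\big(w_q(x,0)+w_q(x,1)\big)+\tfrac12(2c(x)-1)a_q(x),
\]
the average of $w_q(x,c(x))$ over the stage is at least $0.4-0.05$. This implies \eqref{eq:diag}.

Third, the set $J$ of stages that are never released is infinite. Fix $k$. Each index becomes active at most once, so from some stage on only indices $q\ge k$ become active. From then on the lowest $k$ entries are never popped, while each stage pushes a new entry. Hence $|J|\ge k$.

Now apply Lemma~\ref{lem:reuse} to $(P_j)_{j\in J}$, obtaining an infinite set $X\subseteq J$ and a profile $\nu_q$. Choose a large $B\subseteq X$ that avoids the $q$ least elements of $J$. Once pushed, the members of $B$ stay on the stack, above its lowest $q$ entries. The finitely many inequalities in Lemma~\ref{lem:reuse} are strict, so they also hold when $\A$ is limited to $j$ steps, for all sufficiently large $j$. If $q$ never became active, it would therefore be ready at all late stages. Each smaller index is chosen at most once, so $q$ does become active.

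Finally, choose a large $B'\subseteq X$ consisting of stages that begin after $q$ has become active. By Lemma~\ref{lem:reuse} and \eqref{eq:diag},
\[
\mathbb{E}_{S\sim D_{B'}^m}\,\R(\A(S);D_{B'})\ \ge\ \sum_u\nu_q(u)\,\R(u;D_{B'})\ \ge\ 0.35.
\]
But $D_{B'}$ is realizable, so this expectation is at most $1/20+1/20$, a contradiction.

A learner as in Definition~\ref{def:priv}, run with $\alpha=\beta=1/20$, $\epsilon=1/2$ and sufficiently small $\delta$, would be such an algorithm. This proves (iv).
\end{proof}

\section{Conditions for Private CPAC Learning}

\subsection{From online learners to private learners}

We now show that condition (b) of Definition~\ref{def:priv} is the only obstacle, and give two settings in which it can be met. The notation $\widetilde O$ hides factors polylogarithmic in $d$, $1/\alpha$, $1/\beta$, $1/\epsilon$ and $1/\delta$.

\begin{theorem}\label{thm:conv}
Let $\cH$ have a computable online learner $L$ with mistake bound $d$.
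\begin{enumerate}
\item[(i)] $\cH$ is privately CPAC learnable with partial predictors, with sample size polynomial in $d$, $1/\alpha$, $1/\epsilon$, $\log(1/\beta)$ and $\log(1/\delta)$.
\item[(ii)] If $\cH$ is RER, then it is privately CPAC learnable, with the same sample size.
\item[(iii)] If $L$ is total, then $\cH$ has a total agnostic private CPAC learner with sample size $\widetilde O\big(d^5/(\alpha^2\epsilon)\big)$.
\end{enumerate}
\end{theorem}

We first replace $\cH$ by finite objects that an algorithm can find.

\paragraph{Verified strings.}
A \emph{mistake chain} is a sequence of examples on each of which $L$, given the preceding ones, halts and predicts wrongly. A string $\sigma$ is \emph{verified} if every mistake chain $T$ with points in $[|\sigma|]$ and labels given by $\sigma$ has length at most $d$, and $L(T,x)$ halts for all such $T$ and all $x\le|\sigma|$. Let $\T$ be the set of verified strings. It is closed under prefixes and contains every prefix of every member of $\cH$. Exploring the chains of length at most $d+1$ shows that $\T$ is recursively enumerable, and that it is decidable if $L$ is total.

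Along any sequence of examples taken from a verified string, we can run $L$ while adding only its mistakes to its history. This run halts and has at most $d$ mistakes. There are three consequences.
\begin{enumerate}
\item[(V1)] The verified strings of any fixed length have Littlestone dimension at most $d$. Otherwise, contradicting $L$ at each node of a tree of depth $d+1$ would force $d+1$ mistakes.
\item[(V2)] In a decision tree of depth at most $k$ that queries coordinates in $[N]$, verified strings of length $N$ reach at most $(k+1)^d$ leaves. Indeed, a path is determined by the set of rounds in which $L$ errs along it.
\item[(V3)] For verified $\sigma$, let $T(\sigma)$ be the sequence of mistakes in the run on $(1,\sigma(1))$, $(2,\sigma(2)),\dots$. Then $g_{T(\sigma)}$ is defined and equals $\sigma$ on $[|\sigma|]$. The prefixes of one verified string give at most $d+1$ different sequences.
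\end{enumerate}

\paragraph{States.}
A \emph{state} is a triple $\V=(V,N,M)$, where $M\le N$ are in $\N$ and $V$ is a set of verified strings of length $N$. Let $\dim_M(V)$ be the Littlestone dimension of the restriction of $V$ to $[M]$. For nonempty $V$, let $\soa_M(V)$ be the string of length $M$ whose $x$-th bit is the label $y$ that maximizes $\dim_M\{\sigma\in V:\sigma(x)=y\}$, with ties broken towards $0$.

A decision tree that queries coordinates in $[N]$ splits $V$ into \emph{leaf sets}. Let $\rk_k(\V)$ be the least $r$ for which some tree of depth at most $k$ has $\dim_M\le r$ on all its leaf sets. Call such a tree \emph{$k$-optimal}. We write $(V',N',M')\preceq(V,N,M)$ if
\[
M'\le M\le N\le N'
\]
and the length-$N$ prefix of every member of $V'$ lies in $V$. A tree for the larger state can then be applied to the smaller one, which gives
\begin{equation}\label{eq:mono}
\rk_{k'}(\V')\le\rk_k(\V)\qquad\text{if }\V'\preceq\V\text{ and }k'\ge k.
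\end{equation}
Note that the two cut-offs move in opposite directions. Raising $N$ adds constraints and queries, and lowering $M$ removes points on which dimension is measured. Neither change can increase the rank.

Say that a string of length at most $N$ is \emph{$n$-consistent} with $V$ if, on any set of at most $n$ of its coordinates, it agrees with some member of $V$. The next lemma, proved in Appendix~\ref{app:common}, finds a string shared by states with different cut-offs.

\begin{lemma}\label{lem:common}
Let $n\in\N$ and $k_j=(2^j-1)n$. Let $\V_0\succeq\V_2\succeq\dots\succeq\V_{2d+2}$ be states, the last of which has a nonempty set of strings. Then there are $j\in\{0,\dots,d\}$ and a string $f$, whose length is the third component of $\V_{2j+2}$, such that every state $\hat\V=(\hat V,\hat N,\hat M)$ with $\V_{2j}\succeq\hat\V\succeq\V_{2j+2}$ has the following two properties. The string $f$ is $n$-consistent with $\hat V$, and every $k_j$-optimal tree for $\hat\V$ has a nonempty leaf set $U$ such that $f$ is a prefix of $\soa_{\hat M}(U)$.
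\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Put $\alpha_0=\alpha/4$ and $\gamma=\alpha_0/(2d+3)$. For a string $\sigma$, let
\[
\Err(\sigma)=\{(x,y):x\le|\sigma|,\ \sigma(x)\ne y\}.
\]
For a distribution $P$ on $\N$ and $p\in(0,1)$, let $\kappa_P(p)$ be the least $x$ with $P([x])\ge p$. For a distribution on examples, $\kappa_P$ and the term ``distribution function'' refer to the marginal on points. We prove (i) and (ii) together, and then describe the changes for (iii).

\medskip\noindent
\emph{Waiting times and levels.}
Let $\T_1\subseteq\T_2\subseteq\cdots$ be a computable sequence of finite prefix-closed sets. For (i), let their union be $\T$. For (ii), let it be the set of prefixes of members of $\cH$. A \emph{batch} is a sequence of $n$ examples, where $n\ge d+1$ is chosen below. The \emph{waiting time} of a batch is the least $s$ such that some string in $\T_s$ covers all its points and agrees with all its labels. For a realizable batch, the waiting time is finite and can be computed.

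Let $P$ be a distribution on examples and $\Pi$ a distribution on waiting times. For $\ell=0,\dots,2d+2$, define the state $\V_\ell(P,\Pi)=(V,N,M)$ by
\begin{gather*}
M=\kappa_P(1-\alpha_0-\ell\gamma),\qquad N=\kappa_P(1-\alpha_0+\ell\gamma),\qquad s=\kappa_\Pi(3/4-\ell\gamma),\\
V=\{\sigma\in\T_s:\ |\sigma|=N,\ P(\Err(\sigma))\le\alpha_0-\ell\gamma\}.
\end{gather*}
Call $\Pi$ and $\Pi'$ \emph{close} if their distribution functions differ by at most $\gamma$ everywhere. Call $P$ and $P'$ close if the same holds and also $|P(\Err(\sigma))-P'(\Err(\sigma))|\le\gamma$ for all $\sigma\in\T$. Close distributions satisfy $\kappa_{P'}(p-\gamma)\le\kappa_P(p)\le\kappa_{P'}(p+\gamma)$, and likewise for $\Pi,\Pi'$. The sets $\T_s$ are increasing and prefix-closed, and passing to a prefix can only shrink $\Err(\sigma)$. Hence
\begin{equation}\label{eq:sandwich}
\V_{\ell+1}(P',\Pi')\preceq\V_\ell(P,\Pi)\qquad\text{if $P,P'$ are close and $\Pi,\Pi'$ are close.}
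\end{equation}

\medskip\noindent
\emph{The learner.}
Split the sample into $t$ chunks of $n+1$ batches each. In each chunk, let $\hat D$ be the empirical distribution of the first batch, and let $\hat\Pi$ be the empirical distribution of the waiting times of the other $n$ batches. For each $j=0,\dots,d$, the chunk does the following.
\begin{enumerate}
\item It computes $(\hat V,\hat N,\hat M)=\V_{2j+1}(\hat D,\hat\Pi)$ and, by exhaustive search, one $k_j$-optimal tree for this state.
\item For each nonempty leaf set $U$, it considers every prefix $\rho$ of $\soa_{\hat M}(U)$ that is $n$-consistent with $\hat V$ and has $|\rho|\ge\kappa_{\hat D}(1-2\alpha_0)$. It adds $T(\rho)$ to its list.
\end{enumerate}
The learner selects a sequence $T$ from the $t$ lists by Lemma~\ref{lem:select} and outputs $g_T$.

Every string $\rho$ in Step~2 is verified. Indeed, a mistake chain of length at most $d+1\le n$ that is labelled by $\rho$ is also labelled by a verified string in $\hat V$, and that string is at least as long as $\rho$. So $T(\rho)$ can be computed. By (V2) and (V3), each list has at most
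\[
K=(d+1)^2(2^dn)^d
\]
items, and we take $t=\lceil\frac6\epsilon\ln\frac{12K}{\beta\epsilon\delta}\rceil$.

On a realizable sample all lists are computed in finite time, and each example affects only one list. The learner is therefore $(\epsilon,\delta)$-private on realizable samples. In case (ii), each $T(\rho)$ is labelled by a member of $\hat V$ and hence by a member of $\cH$, so the output is total.

\medskip\noindent
\emph{The batch size.}
Let $D$ be the data distribution and $\Pi$ the law of the waiting time of a batch drawn from $D^n$. On any $k$ examples, the sets $\Err(\sigma)$ with $\sigma\in\T$ have at most $(k+1)^{d+1}$ traces. There are at most $k+1$ possibilities for which of the points are at most $|\sigma|$. For each of them, prefix closure, (V1) and Sauer's lemma allow at most $(k+1)^d$ labellings.

By the Vapnik--Chervonenkis and Dvoretzky--Kiefer--Wolfowitz inequalities, there is therefore an absolute constant $C$ such that, if
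\[
n\ge C\gamma^{-2}\big(d\ln(d/\gamma)+\ln(t/\beta)\big),
\]
then in each chunk $\hat D$ is close to $D$ and $\hat\Pi$ is close to $\Pi$, except with probability at most $\beta/(2t)$. Since $t$ depends only logarithmically on $n$, this holds for some $n=\widetilde O(d^3/\alpha^2)$ with $t=\widetilde O(d^2/\epsilon)$. The sample size is $tn(n+1)$. From now on we assume that closeness holds in all chunks, which has probability at least $1-\beta/2$.

\medskip\noindent
\emph{Every listed predictor is accurate.}
A string $\rho$ in Step~2 agrees with some member of $\hat V$ on all points of the first batch that are at most $|\rho|$. Hence $\hat D(\Err(\rho))\le\alpha_0-\gamma$, and so $D(\Err(\rho))\le\alpha_0$. The points above $|\rho|$ have $D$-mass at most $2\alpha_0+\gamma$. By (V3), the risk of $g_{T(\rho)}$ is at most $3\alpha_0+\gamma\le\alpha$.

\medskip\noindent
\emph{The lists have a common item.}
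Write $\V_\ell=\V_\ell(D,\Pi)$. We first check that $\V_{2d+2}$ has a nonempty set of strings. Its length parameter is $N^*=\kappa_D(1-\gamma)$. Let $s^*$ be its time parameter. A random batch has waiting time at most $s^*$ with probability at least $3/4-(2d+2)\gamma\ge1/2$. Its empirical distribution is close to $D$ with probability at least $1-\beta/(2t)\ge3/4$. Fix a batch with both properties. The points $x\ge N^*$ have $D$-mass greater than $\gamma$, so the batch contains one of them. Thus $\T_{s^*}$ contains a string $\sigma$ of length $N^*$ that makes no error on the batch, and closeness gives $D(\Err(\sigma))\le\gamma=\alpha_0-(2d+2)\gamma$, as required.

By \eqref{eq:sandwich}, the states $\V_\ell$ are decreasing. Let $j$ and $f$ be given by Lemma~\ref{lem:common}; they do not depend on the sample. Again by \eqref{eq:sandwich}, every chunk satisfies $\V_{2j}\succeq\V_{2j+1}(\hat D,\hat\Pi)\succeq\V_{2j+2}$. Moreover,
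\[
|f|\ge\kappa_D(1-2\alpha_0+\gamma)\ge\kappa_{\hat D}(1-2\alpha_0).
\]
So every chunk lists $T(f)$, and the selection returns $\bot$ with probability at most $\beta/2$. This proves (i) and (ii).

\medskip\noindent
\emph{Total learners.}
If $L$ is total, then $\T$ is decidable. We use $\T$ in place of every $\T_s$ and dispense with waiting times, so that a chunk is a single batch. To handle an arbitrary $D$, each chunk computes
\[
\hat o=\min\{\hat D(\Err(\sigma)):\sigma\in\T,\ |\sigma|=\text{the largest point of the batch}\}.
\]
For every multiple $o$ of $\gamma$ with $0\le o\le\hat o+2\gamma$, it performs Steps~1 and~2 with the error bound $\alpha_0-\ell\gamma$ replaced by $o+\alpha_0-\ell\gamma$. This multiplies $K$ by at most $1/\gamma+3$. The lists are now computed in finite time on every sample, and every $g_T$ is total. Hence the learner is total. Its sample size is $tn=\widetilde O(d^5/(\alpha^2\epsilon))$.

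Assume again that every $\hat D$ is close to $D$. Prefixes of members of $\cH$ are verified, so $\hat o\le\inf_{h\in\cH}\R(h;D)+\gamma$. The accuracy argument above bounds the risk of a listed predictor by
\[
o+3\alpha_0+\gamma\ \le\ \inf_{h\in\cH}\R(h;D)+3\alpha_0+4\gamma\ \le\ \inf_{h\in\cH}\R(h;D)+\alpha.
\]
Let $o^*$ be the least multiple of $\gamma$ such that some verified string $\sigma$ of length $N^*$ has $D(\Err(\sigma))\le o^*$. Each batch contains a point $x\ge N^*$, so truncating a string that attains $\hat o$ shows that $o^*\le\hat o+2\gamma$. Thus every chunk tries $o=o^*$. With this offset, $\V_{2d+2}$ has a nonempty set of strings and \eqref{eq:sandwich} still holds. The lists therefore have a common item, as before.
\end{proof}

\subsection{Characterizations and the effective Littlestone dimension}

To turn Theorem~\ref{thm:conv} into characterizations, we need a converse. For pure privacy, a reduction from private to online learning was given by \citet{ghm19}. For our purposes, Lemma~\ref{lem:flat} gives the following; the proof is in Appendix~\ref{app:converse}.

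\begin{proposition}\label{prop:converse}
Every privately CPAC learnable class has a computable online learner. If the private learner is total, the online learner can be taken to be total.
\end{proposition}

\begin{theorem}\label{thm:char}
For every class $\cH$, the following are equivalent: $\cH$ has a total computable online learner; $\cH$ has a total private CPAC learner; $\cH$ has a total agnostic private CPAC learner. Moreover, an RER class is privately CPAC learnable if and only if its Littlestone dimension is finite.
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:conv}(iii) and Proposition~\ref{prop:converse}. For the second, sufficiency follows from Fact~\ref{fact:rer} and Theorem~\ref{thm:conv}(ii), and necessity from Proposition~\ref{prop:converse} and Fact~\ref{fact:lit}.
\end{proof}

In particular, the class in Theorem~\ref{thm:sep} cannot be chosen to be RER. A standard diagonalization shows that total private learning is strictly more demanding than private learning, even for RER classes.

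\begin{example}
For each partial computable $L$ and each $k\in\N$, reserve $k$ points, with different pairs receiving disjoint sets. Present these points to $L$ in order, each time giving the label opposite to its prediction. If all $k$ predictions are returned, enumerate the function that has these labels and is $0$ elsewhere. The resulting class is RER. Its members have disjoint supports, so its Littlestone dimension is at most $1$, and it is privately CPAC learnable. Every total $L$ makes arbitrarily many mistakes on it, so it has no total private CPAC learner.
\end{example}

Finally, Proposition~\ref{prop:converse} and Fact~\ref{fact:eldim} show that the effective version of the Littlestone dimension does not take over the role of the classical one.

\begin{corollary}
Every class with a total private CPAC learner has finite effective Littlestone dimension. There is a class of effective Littlestone dimension $2$ that is not privately CPAC learnable.
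\end{corollary}

\section{Conclusion}

We have shown that private and online learnability are equivalent for total computable learners, and for computable learners of RER classes, but not for computable learners in general. An online learner always yields a private predictor that is accurate on most of the distribution. Making that predictor halt everywhere can be impossible, already for mistake bound two.

Two questions remain. We do not have a characterization of private CPAC learnability for arbitrary classes when the learner need not be total. We also do not know whether the dependence on $d$ in Theorem~\ref{thm:conv} can be made nearly linear, as it can without computability requirements \citep{my26}.

\appendix

\section{Proof of Lemma~\ref{lem:select}}\label{app:select}

\begin{proof}
Let $b=1+\epsilon/3$. Give weight $b^k$ to an item that occurs on exactly $k\ge1$ lists, and weight $6K/(\epsilon\delta)$ to $\bot$. Sample proportionally to the weights. They are rational, so this can be done exactly by an algorithm that halts with probability one. If an item is on all lists, its weight is $b^t\ge e^{\epsilon t/6}\ge12K/(\beta\epsilon\delta)$, and $\bot$ has probability at most $\beta/2$.

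Consider two inputs that differ in one list, with weights $w,w'$ and total weights $Z,Z'$. At most $K$ items occur only in the first input, and each has weight $b\le2$. The same holds for the second input. All other weights change by a factor of at most $b$. Since $2K/Z\le\epsilon\delta/3$, we get $Z'\le bZ+2K\le(1+2\epsilon/3)Z$. For every set $E$ of outputs,
\[
\frac{w(E)}{Z}\le\frac{b\,w'(E)+2K}{Z}\le\Big(1+\frac\epsilon3\Big)\Big(1+\frac{2\epsilon}3\Big)\frac{w'(E)}{Z'}+\delta\le e^\epsilon\,\frac{w'(E)}{Z'}+\delta.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

\begin{proof}
Choose $\theta>0$ and $s\in\N$ such that $\theta+m\big(\theta+e^\epsilon\sqrt{2/s+2\theta}\big)\le\eta$. Say that $j\notin I$ lies in \emph{gap} $\ell$ of $I$ if exactly $\ell$ elements of $I$ are smaller than $j$.

Colour each $(m+1)$-element set $Y\subseteq J$ by the sequence of numbers $Q_{Y\setminus\{j\}}(f_j)$, as $j$ runs through $Y$ in increasing order. Colour each $(m+2)$-element set $Y$ by the sequence of numbers $Q_{Y\setminus\{j,j'\}}(f_jf_{j'})$, as $(j,j')$ runs through the consecutive pairs of $Y$. In both cases, round down to multiples of $\theta$.

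The number of colours depends only on $m$ and $\theta$. For large enough $R$, Ramsey's theorem gives a set $X$ of size at least $\max(k,m+2s+1)$, infinite if $J$ is, on which both colourings are constant. Thus there are numbers $a_\ell,b_\ell\ge0$ for $\ell=0,\dots,m$ such that
\[
Q_I(f_j)\in[a_\ell,a_\ell+\theta],\qquad Q_I(f_jf_{j'})\in[b_\ell,b_\ell+\theta]
\]
whenever $I\subseteq X$ and $j,j'\in X$ lie in gap $\ell$ of $I$, with $j\ne j'$ in the second statement.

Fix $\ell\in[m]$. Choose from $X$, in increasing order: $\ell-1$ elements, an element $i'$, a set $G_1$ of $s$ elements, an element $i$, a set $G_2$ of $s$ elements, and $m-\ell$ further elements. Let $I$ consist of the first $\ell-1$ elements, the last $m-\ell$ elements, and $i$. Let $I'$ be obtained from $I$ by replacing $i$ with $i'$. Put
\[
F=\frac1s\Big(\sum_{j\in G_2}f_j-\sum_{j\in G_1}f_j\Big).
\]
The sets $G_1$ and $G_2$ lie in gaps $\ell-1$ and $\ell$ of $I$, so $Q_I(|F|)\ge|a_\ell-a_{\ell-1}|-\theta$. Both lie in gap $\ell$ of $I'$, so
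\[
Q_{I'}(F^2)\le\frac{2s+2s(s-1)(b_\ell+\theta)-2s^2b_\ell}{s^2}\le\frac2s+2\theta.
\]
Since $|F|\le1$, integrating \eqref{eq:dp} over the events $\{|F|>z\}$ for $z\in[0,1]$ gives $Q_I(|F|)\le e^\epsilon Q_{I'}(|F|)+\delta$. By the Cauchy--Schwarz inequality,
\[
|a_\ell-a_{\ell-1}|\le\delta+\theta+e^\epsilon\sqrt{2/s+2\theta}.
\]
Summing over $\ell$ and adding $\theta$ for the rounding proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:common}}\label{app:common}

\begin{proof}
We use the following observation three times. If $\rk_{k+k'}(V,N,M)\ge r$, then every tree of depth at most $k$ has a leaf set $W$ with $\rk_{k'}(W,N,M)\ge r$. Otherwise, attaching a $k'$-optimal tree at each leaf would give a tree of depth at most $k+k'$ with all leaf dimensions below $r$.

All the given states have nonempty sets of strings. By (V1) and \eqref{eq:mono}, the $d+2$ numbers $\rk_{k_j}(\V_{2j})$, for $j=0,\dots,d+1$, are nonincreasing and lie in $\{0,\dots,d\}$. So for some $j\le d$,
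\[
\rk_{k_j}(\V_{2j})=\rk_{k_{j+1}}(\V_{2j+2})=r.
\]
Write $\V_{2j+2}=(V,N,M)$. By \eqref{eq:mono}, some tree of depth at most $k_j$ splits $V$ into sets with $\dim_M\le r$. Since $k_{j+1}=2k_j+n$, one of these sets, say $W$, has $\rk_{k_j+n}(W,N,M)\ge r$. In particular $\dim_M(W)=r$. Let $f=\soa_M(W)$.

Let $\hat\V=(\hat V,\hat N,\hat M)$ be as in the statement, and take a $k_j$-optimal tree for it. Its leaf sets have $\dim_{\hat M}\le r$ by \eqref{eq:mono}. Since $\hat N\le N$, the tree can also be applied to $W$, and at some leaf it gives a set $W'\subseteq W$ with $\rk_n(W',N,M)\ge r$. Let $U\subseteq\hat V$ be the leaf set at the same leaf. It contains the length-$\hat N$ prefixes of all members of $W'$.

Take $Y\subseteq[M]$ with $|Y|\le n$, and apply to $W'$ the tree that queries all of $Y$. Some outcome leaves a subset with $\dim_M=r$. If this outcome gives the label $y$ to $x\in Y$, then $\{\sigma\in W:\sigma(x)=y\}$ has dimension $r$, so $y=f(x)$ by Fact~\ref{fact:lit}. Therefore
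\[
\dim_M\{\sigma\in W':\sigma\text{ agrees with $f$ on }Y\}=r\ge0.
\]
This set is nonempty, so $f$ is $n$-consistent with $\hat V$ and $U\neq\emptyset$. Taking $Y=\{x\}$ and using $M\le\hat M$, we also get
\[
\dim_{\hat M}\{\sigma\in U:\sigma(x)=f(x)\}\ge r\ge\dim_{\hat M}(U).
\]
By Fact~\ref{fact:lit}, the other label gives a smaller dimension. Hence $\soa_{\hat M}(U)$ agrees with $f$ at every $x\in[M]$.
\end{proof}

\section{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

\begin{proof}
Run the private learner $\A$ with $\alpha=\beta=1/20$, $\epsilon=1/2$, and $\delta$ so small that its sample size $m$ satisfies $\delta\le1/(100m)$. Its expected risk on every realizable distribution is at most $0.1$.

For a sample $S$ and a point $x$, simulate $\A(S)$ on all coin sequences in parallel, and run the resulting predictors on $x$. Stop when coin sequences of total probability at least $0.99$ have produced a label, and let $p_S(x)$ be the probability of those that produced $1$. This computation halts if $S$ is realizable, and it halts on every $S$ if $\A$ is total. For each label $y$, the number $|p_S(x)-y|$ is within $0.01$ of the probability that $\A(S)$ errs on $(x,y)$.

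The online learner changes its state only after mistakes, and it works in phases. In phase $1$ it predicts $0$ until it has made one mistake. In phase $j\ge2$, let $W$ be the set of examples on which it erred in earlier phases. It uses the $k=|W|^m$ functions $p_S$ with $S\in W^m$ as experts, starting with equal weights, and predicts by rounding their weighted mean. After a mistake on $(x,y)$, it multiplies the weight of $p_S$ by $1-|p_S(x)-y|/10$. The phase ends after $n_j=200k$ mistakes. This learner is computable and is defined on realizable sequences. It is total if $\A$ is.

Consider a realizable sequence, and let $P_j$ be the empirical distribution of the mistakes in a completed phase $j$. For $j\ge2$, the weighted average of the losses $|p_S(x)-y|$ is at least $1/2$ at each of these mistakes. The multiplicative weights bound \citep[Theorem~2.1]{ahk12} says that the sum of these averages is at most $1.1\,\Lambda+10\ln k$, where $\Lambda$ is the total loss of any one expert. As $10\ln k\le n_j/20$, we get $\Lambda\ge0.4\,n_j$. Hence $\mathbb{E}\,\R(\A(S);P_j)\ge0.39$ for every $S\in W^m$. In the notation of Section~\ref{sec:reuse}, with $f_j(u)=\R(u;P_j)$, this gives
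\[
Q_I(f_j)\ge0.39\qquad\text{whenever }\max I<j.
\]

Let $R$ be given by Lemma~\ref{lem:flat} for $\eta=0.01$ and target size $100(m+1)^2$. If $R$ phases were completed, the lemma would give a large set $X$ of phases with $Q_I(f_j)\ge0.37$ for all $I\subseteq X$ and $j\in X\setminus I$. The expected risk of $\A$ on the realizable distribution $D_X$ would then be at least $0.99\cdot0.37>0.1$, a contradiction.

So fewer than $R$ phases are completed. The number of mistakes in phase $j$ is bounded by a function of $j$ and $m$, and the learner therefore has a finite mistake bound.
\end{proof}

\end{document}
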